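# An Asymptotically Exact Solution of High-Dimensional Distributionally Robust Bayesian LQ Control for Gaussian and Invariant Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear–quadratic control of a $d$-dimensional diffusion whose entire drift matrix is unknown, with an adversary who perturbs the prior. The horizon is fixed, the input matrix is known, the noise is isotropic, the initial state is Gaussian, and all matrices are bounded in operator norm. We determine the optimal cost per coordinate over all adaptive policies, up to an error that vanishes as $d\to\infty$, in two settings.

For an arbitrary plant with a truncated isotropic Gaussian prior around a nominal drift, the value is a min–max of ordinary LQG values. One linear policy attains it up to $O((\log d/d)^{1/6}+\sqrt\delta/d)$ on every Kullback–Leibler ball of radius $\delta$. For a plant made of identical subsystems and any prior invariant under rotations of the subsystems, we solve the problem at every radius, for $\phi$-divergence and Wasserstein balls alike. Here one policy, which depends on neither the prior nor the ball, is asymptotically optimal.

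## 1 Introduction

A controller that does not know its dynamics has two jobs. Its actions regulate the state, and they determine what can be learned. Feldbaum (1960) called this dual control. Even with linear dynamics and quadratic costs, the Bayesian problem leads to a degenerate Bellman equation in the state and the posterior. For an unknown $d\times d$ drift matrix, that equation has order $d^2$ variables.

Blanchet et al. (2025a) introduced distributionally robust Bayesian control (DRBC), where an adversary replaces the prior once, before control begins. Their duality theorem and Monte Carlo estimator evaluate a given policy. For the linear–quadratic (LQ) example they then train a neural feedback, with no guarantee of optimality. They close by asking for methods that handle transport ambiguity, and for structural results that guide policy design in high dimension.

We show that, for the priors described below, high dimension makes the LQ problem solvable. Over a fixed horizon, a trajectory of bounded cost per coordinate reveals little about the drift matrix as a whole. It does reveal how the matrix acts on states already visited, and this helps predict the drift. The controller can also affect how predictable the drift will be. Our theorems show that linear policies with memory capture both effects, and that nonlinear probing gains nothing further in the limit.

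### 1.1 Our Contributions

All results concern the cost per coordinate in the model of Section 2, with fixed horizon, known input matrix and bounded operator norms.

- **Arbitrary plants.** For a truncated Gaussian prior with i.i.d. entries around any nominal drift, we give a min–max formula for the optimal value. We construct a linear policy that is asymptotically optimal for every KL radius $\delta=o(d^2)$, with an explicit rate (Theorem 3.2). At radii of order $d^2$ the value can change (Proposition 4.4).
- **Arbitrary radii.** For identical subsystems and invariant baseline priors, we reduce DRBC to static robust optimization of one function of the drift matrix. This covers all $\phi$-divergence and Wasserstein balls (Theorem 4.2 and Corollary 4.3).
- **No calibration.** In the second setting, one policy is asymptotically optimal for all these priors and balls simultaneously. The lower bound has rate $d^{-1/4}$. For this policy we prove uniform convergence, without a rate.

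### 1.2 Related Work

Blanchet et al. (2025b) treat Wasserstein DRBC for the Merton problem, where the Bayesian value has a closed form. Cohen et al. (2025) characterize Bayesian control with separable drift uncertainty through viscosity solutions. Carruth et al. (2023) study the scalar version of our model under an assumption on its Bellman equation, and ask whether several dimensions and parameters can be handled tractably. Wang et al. (2026) analyze a dual control problem with a two-dimensional belief state, and Jia (2026) finds exact learning thresholds for a scalar state with unknown gain. Regret theory (Simchowitz and Foster, 2020; Perdomo et al., 2021) gives orders of growth over long horizons. We know of no earlier determination of the finite-horizon Bayesian or robust Bayesian value for a large unknown drift matrix.

Linear policies are known to be optimal in robust LQ control when the dynamics are known and the noise law is ambiguous (Taşkesen et al., 2023). Replacing a random matrix by self-consistent Gaussian noise is the idea of dynamical mean-field theory (Sompolinsky et al., 1988). Urbani (2021) applies mean-field methods to a control problem whose random couplings are known to the controller. Our main task is a lower bound against all policies that learn.

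The conditioning argument in Appendix C comes from lower bounds for matrix–vector queries, in particular the block Krylov reduction of Chewi et al. (2023). Theorem 4.2 is a control analogue of the asymptotic optimality of linear shrinkage (James and Stein, 1961; Pinsker, 1980).

## 2 Bayesian LQ Control and Robust Priors Setup

### 2.1 Bayesian LQ Control

Fix $T>0$ and $\rho\ge1$. The state in $\mathbb R^d$ follows
$$dX_t=(AX_t+Gu_t)\,dt+dW_t,\qquad X_0=S\eta, \tag{1}$$
where $\eta\sim\mathcal N(0,I_d)$, the Brownian motion $W$ and the unknown matrix $A$ are independent. The cost per coordinate is
$$c=\frac1d\Big[\int_0^T(X_t^\top QX_t+u_t^\top Ru_t)\,dt+X_T^\top Q_TX_T\Big].$$
We call $(G,S,Q,R,Q_T)$ the *plant*. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm.

**Assumption 2.1.** We have $Q,Q_T\succeq0$ and $R\succ0$. The matrices $G,S,Q,Q_T,R,R^{-1}$ have norm at most $\rho$. All priors are supported on $\mathcal B=\{A:\|A\|\le\rho\}$.

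This assumption holds throughout. An *admissible policy* is a progressively measurable functional $u_t=\pi_t(\omega,\eta,X_{[0,t]})$, where $\omega$ is an independent random seed. We require that $\int_0^T|u_t|^2dt<\infty$ along every continuous path and that (1) has a weak solution for each $A\in\mathcal B$. The law of the solution is then unique and has the usual Girsanov density (Liptser and Shiryaev, 2001, Chapter 7).

Let $J(\pi,A)=\mathbb E\,c$. Note that the controller can compute
$$Y_t=X_t-X_0-G\int_0^tu_s\,ds=\int_0^tAX_s\,ds+W_t .$$

### 2.2 Distributionally Robust Bayesian Control

For a nonempty set $\mathcal U$ of priors, define
$$\mathcal R(\pi,\mathcal U)=\sup_{\nu\in\mathcal U}\int J(\pi,A)\,\nu(dA),\qquad V(\mathcal U)=\inf_\pi\mathcal R(\pi,\mathcal U).$$
The Bayesian value is $V(\{\mu\})$. The choice $\mathcal U_{\rm KL}(\mu,\delta)=\{\nu:\mathrm{KL}(\nu\|\mu)\le\delta\}$ gives the DRBC–LQ problem of Blanchet et al. (2025a), written in terms of costs and with $d^2$ latent parameters.

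### 2.3 The Sampled System

For $n\ge1$ and $h=T/n$, the *sampled system* is
$$x_0=S\eta,\qquad y_j=\xi_j+\sqrt h\,Ax_j,\qquad x_{j+1}=x_j+\sqrt h\,(y_j+Ga_j),\qquad 0\le j<n. \tag{2}$$
The $\xi_j$ are independent $\mathcal N(0,I_d)$ vectors, and the action $a_j$ is chosen after seeing $\eta,y_0,\dots,y_j$. The cost is $c_h=|z|^2/d$, where
$$z=\big((\sqrt h\,Q^{1/2}x_j)_{j<n},\ (R^{1/2}a_j)_{j<n},\ Q_T^{1/2}x_n\big).$$

A sampled policy is *linear* if each $a_j$ is a fixed linear function of $\eta,y_0,\dots,y_j$. Its *implementation* in (1) reads $y_j=h^{-1/2}(Y_{(j+1)h}-Y_{jh})$. It applies $u=0$ on $[0,h)$ and $u=h^{-1/2}a_{j-1}$ on $[jh,(j+1)h)$ for $j\ge1$.

## 3 Duality and Linear Policies for Gaussian Priors

In this section the plant is arbitrary.

**Assumption 3.1.** The prior $\mu$ is the law of $A_0+\Theta$ conditioned on $\mathcal B$. The entries of $\Theta$ are independent $\mathcal N(0,g^2/d)$, with $g>0$ and $\|A_0\|+3g\le\rho$.

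With this scaling, the unknown part of the drift has the same order as the known part. Put $e_j=y_j-\sqrt hA_0x_j$. Then (2) becomes a known system driven by $e$:
$$x_{j+1}=(I+hA_0)x_j+\sqrt h\,(e_j+Ga_j). \tag{3}$$
If the states were deterministic, each coordinate of $e_j=\xi_j+\sqrt h\,\Theta x_j$ would have covariance $I+\Sigma(x)$ across time, where
$$\Sigma(x)=\frac{g^2h}{d}\big(\langle x_i,x_j\rangle\big)_{0\le i,j<n}.$$

This suggests treating the covariance as a decision variable and pricing the consistency constraint. For $n\times n$ matrices $\Gamma,\Lambda\succeq0$, let
$$\mathrm{LQG}(\Gamma,\Lambda)=\min_a\ \mathbb E\big[c_h+\operatorname{tr}\Lambda\Sigma(x)\big].$$
Here $x$ follows (3), the action $a_j$ depends on $\eta,e_0,\dots,e_j$, and $e$ is exogenous centered Gaussian noise, independent of $\eta$, with $\mathbb E\,e_ie_j^\top=(I+\Gamma)_{ij}I_d$. This problem has no unknown parameter. It is solved by least squares in (8) below.

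**Theorem 3.2.** *There are constants $\kappa_1,\kappa_2,C,d_0$, depending only on $T$ and $\rho$, with the following property. Let Assumption 3.1 hold and let $d\ge d_0$. Set $n=\lceil(d/\log d)^{1/3}\rceil$, $\varepsilon_d=(\log d/d)^{1/6}$ and*
$$w=\min_{\Gamma\succeq0,\ \operatorname{tr}\Gamma\le\kappa_1}\ \ \max_{0\preceq\Lambda\preceq\kappa_2I}\ \big\{\mathrm{LQG}(\Gamma,\Lambda)-\operatorname{tr}\Lambda\Gamma\big\}. \tag{4}$$
*There is a linear sampled policy whose implementation $\pi^{\rm lin}$ satisfies, for every $\delta\ge0$,*
$$w-C\varepsilon_d\le V(\{\mu\})\le V(\mathcal U_{\rm KL}(\mu,\delta))\le\mathcal R(\pi^{\rm lin},\mathcal U_{\rm KL}(\mu,\delta))\le w+C\Big(\varepsilon_d+\frac{\sqrt\delta}{d}\Big).$$

The policy is the LQG controller for an optimal pair $(\Gamma,\Lambda)$. It never forms an estimate of $A$, and it does not depend on $\delta$. The matrix $\Gamma$ describes the correlations that the controller will exploit for prediction. The multiplier $\Lambda$ prices the effect of the state trajectory on those correlations. We do not claim that the outer minimization in (4) is convex.

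## 4 Policy Learning for Invariant Priors

An adversary with KL budget of order $d^2$ can change the spectrum of $A$ and correlate its entries. To handle such priors we assume symmetry of the plant.

### 4.1 Local Linear Policies

**Assumption 4.1.** We have $d=pN$. Each of $G,S,Q,R,Q_T$ has the form $M\otimes I_N$ with $M$ independent of $N$.

Thus there are $N$ identical subsystems, each with $p$ states and $p'$ inputs, coupled through an arbitrary $A\in\mathcal B$. They may be underactuated. We regard a state as $p$ columns in $\mathbb R^N$. A small matrix $M$ acts as $M\otimes I_N$, combining columns. An orthogonal matrix $O\in O(N)$ acts as $I\otimes O$, rotating every column.

The *symmetrization* of a prior $\nu$ is the law of $OAO^\top$, where $A\sim\nu$ and $O$ is an independent Haar matrix. A prior is *invariant* if it equals its symmetrization.

A *local linear policy* is
$$u_t=K_0(t)\eta+\int_0^tK_1(t,s)\,dY_s, \tag{5}$$
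where $K=(K_0,K_1)$ are square-integrable $p'\times p$ kernels, with joint $L^2$ norm $\|K\|_2$. Each subsystem applies the same filter to its own observations. Write $J(K,A)$ for the cost of this linear closed loop, and define
$$v(A)=\inf_KJ(K,A).$$
Polynomial kernels give admissible policies and, by Lemma C.1, the same infimum. That lemma also shows that $v(A)$ depends on $A$ and $N$ only through normalized traces of products of the blocks of $A$ and their transposes.

### 4.2 One Policy for All Priors and Radii

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(a) There is a constant $C$ such that, for all $N$, all $A\in\mathcal B$ and all admissible $\pi$,*
$$\int_{O(N)}J(\pi,OAO^\top)\,dO\ \ge\ v(A)-CN^{-1/4}.$$

*(b) There are admissible policies $\pi_N$, depending only on the plant, $T$ and $\rho$, such that*
$$\limsup_{N\to\infty}\ \sup_{A\in\mathcal B}\ \big[J(\pi_N,A)-v(A)\big]\le0 .$$

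In (a) the controller is centralized and may know $A$ up to rotation. The policy in (b) tries finitely many local linear policies for a very short time each. It extrapolates their observed costs to time $T$ and then runs the best one.

**Corollary 4.3.** *Under Assumption 4.1, there are numbers $\epsilon_N\to0$ such that every nonempty set $\mathcal U$ of priors that is closed under symmetrization satisfies*
$$\sup_{\nu\in\mathcal U}\int v\,d\nu-CN^{-1/4}\le V(\mathcal U)\le\mathcal R(\pi_N,\mathcal U)\le\sup_{\nu\in\mathcal U}\int v\,d\nu+\epsilon_N .$$
*This includes every $\phi$-divergence ball, and every Wasserstein ball for the Frobenius or operator norm, around an invariant prior $\mu$. In particular, uniformly in such $\mu$ and in $\delta>0$,*
$$V(\mathcal U_{\rm KL}(\mu,\delta))=\inf_{\lambda>0}\Big\{\lambda\delta+\lambda\log\int e^{v(A)/\lambda}\mu(dA)\Big\}+o(1).$$

The last expression is the dual formula of Blanchet et al. (2025a, Theorem 3.1), with the value of a fixed policy replaced by $v$. It now gives the optimal value, and no alternation between the policy and $\lambda$ is needed.

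The next result shows that the adversary matters at radius $d^2$, and that memory in (5) matters too.

**Proposition 4.4.** *Let $p=1$, $G=S=Q=R=I$ and $Q_T=0$.*

*(a) Let $\mu$ satisfy Assumption 3.1 with $A_0=0$ and fixed $g$. For every $\kappa>0$,*
$$\liminf_{d\to\infty}\big[V(\mathcal U_{\rm KL}(\mu,\kappa d^2))-V(\{\mu\})\big]>0 .$$

*(b) If $A$ is symmetric with exactly two eigenvalues, no feedback $u_t=-k(t)X_t$ with continuous scalar $k$ attains $v(A)$.*

## 5 Conclusion and Future Work

At a fixed horizon and in high dimension, DRBC–LQ reduces to linear control design in two settings: arbitrary plants with isotropic Gaussian priors and KL radius $o(d^2)$, and identical subsystems with invariant priors and any radius. The results do not cover sparse or low-dimensional priors, including the ten-parameter prior in the experiment of Blanchet et al. (2025a). Three problems remain open: arbitrary plants at radius of order $d^2$, unknown input matrices, and horizons of order $d$, over which a constant fraction of $A$ can be learned.

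## Appendix A Preliminary Results

Constants $C$ may change from line to line. They never depend on $d$, on $n$ or on the competing policy. Let $\bar v<\infty$ be one plus the supremum of the cost of $u\equiv0$ over all systems satisfying Assumption 2.1, and let $M_0=\rho\bar v$.

We use four standard facts.

**(F1)** For a standard Gaussian vector $\zeta$, with probability at least $1-2e^{-s}$,
$$|\zeta^\top M\zeta-\operatorname{tr}M|\le C(\|M\|_F\sqrt s+\|M\|s)$$
(Rudelson and Vershynin, 2013).

**(F2)** A $d\times m$ standard Gaussian matrix with $m\le d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).

**(F3)** If $\mu$ is a Gaussian law with covariance $\sigma^2I$ conditioned on a convex set, then $W_2(\nu,\mu)^2\le2\sigma^2\,\mathrm{KL}(\nu\|\mu)$ (Bobkov and Ledoux, 2000).

**(F4)** Let $\Theta$ have independent $\mathcal N(0,g^2/d)$ entries, let each $\Theta^{(i)}$ be $\Theta$ or $\Theta^\top$, and let the $M_i$ be deterministic. Wick's formula writes $d^{-1}\mathbb E\operatorname{tr}(M_1\Theta^{(1)}\cdots M_l\Theta^{(l)})$ as a sum over at most $l^{l/2}$ pairings. A pairing contributes at most $d^{-1}g^l\prod_i\|M_i\|$ in absolute value, unless it is non-crossing and every pair consists of a $\Theta$ and a $\Theta^\top$. This is the real genus expansion (Redelmeier, 2014).

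Gronwall's inequality in (2) also gives, for $A\in\mathcal B$,
$$\max_j|x_j|\le C\Big(|\eta|+|a|+\max_j\Big|\sqrt h\sum_{i<j}\xi_i\Big|\Big). \tag{6}$$

The next lemma lifts lower bounds from the sampled system without assuming any regularity of the policy.

**Lemma A.1.** *Let $\mu$ be a prior, $b\le\bar v$ and $\varepsilon\ge0$. Suppose that every randomized sampled policy with $|a|^2\le M_0d$ satisfies, for $A\sim\mu$,*
$$\mathbb P\big(c_h<b-\varepsilon-C_1\sqrt{s/d}\big)\le C_1e^{-s}\qquad(s\ge0). \tag{7}$$
*Then $V(\{\mu\})\ge b-\varepsilon-C\sqrt{h+1/d}$, where $C$ depends only on $C_1,T,\rho$.*

*Proof.* Take an admissible policy and switch its control off once $\int|u|^2$ reaches $M_0d$. The two policies have the same Girsanov density on the paths where this does not happen. On the other paths both have $c\ge\bar v\ge b$. Hence $\mathbb E(b-c)_+$ is unchanged, and it suffices to bound it for the stopped policy. For that policy Gronwall's inequality gives
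$$\sup_t\mathbb E|X_t|^2\le Cd,\qquad \mathbb E\int_0^T|X_t-X_{h\lfloor t/h\rfloor}|^2dt\le Cdh .$$

Define
$$x_j=X_{jh},\qquad y_j=h^{-1/2}(Y_{(j+1)h}-Y_{jh}),\qquad a_j=h^{-1/2}\int_{jh}^{(j+1)h}u_t\,dt .$$
The recursion for $x$ in (2) holds exactly, and $|a|^2\le M_0d$. Jensen's inequality for the control cost and the bounds above give $\mathbb E(c_h-c)_+\le C\sqrt h$.

Let $P_A$ be the law under drift $A$. Under $P_0$ the process $Y$ is a Brownian motion. Define
$$dP_A^h=\prod_j\exp\big(\sqrt h\langle Ax_j,y_j\rangle-\tfrac h2|Ax_j|^2\big)\,dP_0 .$$
Each factor has conditional mean one, and under $P^h_A$ the vector $y_j$ is $\mathcal N(\sqrt hAx_j,I)$ given the past. On $\sigma(\eta,y_{\le j},a_{\le j})$ the density does not involve $a_j$. So the conditional law of $a_j$ given $(\eta,y_{\le j},a_{<j})$ is the same as under $P_0$, and does not depend on $A$. Thus $P_A^h$ describes (2) under a randomized sampled policy, and (7) applies to it. Also,
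$$\mathrm{KL}(P_A\|P_A^h)=\tfrac12\,\mathbb E\int_0^T|A(X_t-X_{h\lfloor t/h\rfloor})|^2dt\le Cdh .$$

Let $D=(b-\varepsilon-c_h)_+$. By (7), $\exp(dD^2/(2C_1^2))$ has mean at most $1+C_1$ under $\mu(dA)P_A^h$. The entropy inequality then gives $\mathbb ED^2\le C(h+1/d)$ under $\mu(dA)P_A$. Finally, $(b-c)_+\le\varepsilon+D+(c_h-c)_+$. ∎

Since $c_h\ge0$ and $b\le\bar v$, it suffices to check (7) when $s/d$ is below a fixed positive constant. The remaining range follows by enlarging $C_1$.

**Lemma A.2.** *Fix $A\in\mathcal B$ and a linear sampled policy. Suppose that its closed loop satisfies $\max_j|x_j|+|a|\le C_2|(\eta,\xi)|$ for all inputs, and that $J_h:=\mathbb Ec_h\le C_2$. Then its implementation costs at most $J_h+C\sqrt h$ when $h\le h_0$. Here $C$ and $h_0$ depend only on $C_2,T,\rho$.*

*Proof.* Let $\xi_j=h^{-1/2}(W_{(j+1)h}-W_{jh})$, and let $(x,a,z)$ be the sampled response to $(\eta,\xi)$. Then $\mathbb E|x_j|^2+\mathbb E|a|^2\le Cd$.

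Let $y',a'$ be the readings and actions of the implementation, with $a'_{-1}=0$. Define $x'$ by the state recursion in (2), and $z'$ accordingly. Then $x'_j=X_{jh}+\sqrt h\,Ga'_{j-1}$. Put
$$\Delta^2=\sum_j\int_{jh}^{(j+1)h}|X_t-x'_j|^2dt .$$
We have $y'_j=\xi_j+r_j+\sqrt hAx'_j$ with $|r|\le\rho\Delta$. So the primed variables are the sampled response to $(\eta,\xi+r)$, and each of $x'_j-x_j$, $a'-a$ and $z'-z$ has norm at most $C\Delta$.

On the $j$th interval, Gronwall's inequality gives
$$\mathbb E|X_t-x_j'|^2\le C\big(hd+h\,\mathbb E|a'_{j-1}|^2+h^2\,\mathbb E|x'_j|^2\big).$$
Summing yields $\mathbb E\Delta^2\le Chd+Ch^2\,\mathbb E\Delta^2$. All variables are Gaussian, so $\mathbb E\Delta^2$ is finite, and therefore $\mathbb E\Delta^2\le Chd$ for small $h$.

The control cost of the implementation is at most that of $a'$, and $|X_T-x'_n|\le C\sqrt h|a'|$. The triangle inequality now gives $\sqrt{\mathbb Ec}\le\sqrt{J_h}+C\sqrt h$. ∎

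## Appendix B Proof of Theorem 3.2

Let $\mathcal G$ be the event that $A\in\mathcal B$ and that the matrix with columns $\eta,\xi_0,\dots,\xi_{n-1}$ has norm at most $3\sqrt d$. If $|a|^2\le M_0d$, then (6) gives $\max_j|x_j|\le C\sqrt d$ on $\mathcal G$. Choose $\kappa_1$ so that this implies $\operatorname{tr}\Sigma(x)\le\kappa_1$. The constant $\kappa_2$ is specified in Step 5, in terms of $T$ and $\rho$ alone.

### B.1 Lower Bound

Fix a randomized sampled policy with $|a|^2\le M_0d$. We work with the unconditioned Gaussian prior. By (F2), conditioning on $\mathcal B$ at most doubles probabilities.

**Step 1: innovations.** Let $\Phi'$ be the lower Cholesky factor of $I+\Sigma(x)$. Its row $j$ depends only on $x_0,\dots,x_j$, so it is known before $e_j$ is observed. The policy contributes no factor involving $\Theta$ to the likelihood. The posterior of $\Theta$ is therefore the same as for deterministic states, and Gaussian conditioning gives
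$$e_j=\sum_{i\le j}\Phi'_{ji}\zeta_i ,$$
where each $\zeta_j$ is $\mathcal N(0,I_d)$ and independent of the observed past. Put $\zeta_{-1}=\eta$.

**Step 2: a pathwise LQG bound.** Fix deterministic $\Gamma,\Lambda$ in the ranges of (4), and let $\Phi$ be the Cholesky factor of $I+\Gamma$. Since $\Phi_{jj}\ge1$,
$$\|\Phi-I\|_F^2=\operatorname{tr}\Gamma+2n-2\operatorname{tr}\Phi\le\kappa_1 .$$

Run (3) with $e=\Phi\zeta$ and the given actions $a$. Let $\hat z=(z,g\sqrt h\,\Lambda^{1/2}x)$, where $\Lambda^{1/2}$ acts on the time index. Then $|\hat z|^2/d=c_h+\operatorname{tr}\Lambda\Sigma(x)$, and by linearity
$$\hat z=\sum_{i\ge-1}B_i\zeta_i+\Psi a,\qquad|\Psi a|\ge\rho^{-1/2}|a| .$$
From (3), $\|B_{-1}\|\le C$. For $i\ge0$,
$$\|B_i\|\le C\sqrt h\sum_j|\Phi_{ji}|\le C\big(\sqrt h+|(\Phi-I)_{\cdot i}|\big).$$
Hence $\sum_i\|B_i\|^2\le\beta^2$ for a constant $\beta$.

Let $\Pi_i$ project onto the orthogonal complement of $\{\Psi a:a_j=0\text{ for }j<i\}$. Define
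$$\Psi K_i=-(I-\Pi_i)B_i,\qquad a^*=\sum_iK_i\zeta_i,\qquad\hat z^*=\sum_i\Pi_iB_i\zeta_i . \tag{8}$$
The policy $a^*$ is causal, its output is $\hat z^*$, and $\sum_i\|K_i\|^2\le\rho\beta^2$. With $\Delta=\Psi(a-a^*)$,
$$|\hat z|^2=|\hat z^*|^2+|\Delta|^2+2\mathcal M,\qquad\mathcal M=\sum_i\langle B_i^\top\Pi_i\Delta,\zeta_i\rangle .$$
The vector $\Pi_i\Delta$ depends only on actions before time $i$, so it is predictable. Taking expectations shows that $a^*$ is the unique LQG optimum, with $\mathbb E|\hat z^*|^2=d\,\mathrm{LQG}(\Gamma,\Lambda)$. In particular, $\mathrm{LQG}$ is continuous and (4) is attained.

The martingale $\mathcal M$ has conditionally Gaussian increments with total conditional variance $\mathcal V\le\beta^2|\Delta|^2$. The variable $\exp(-\mathcal M/\beta^2-\mathcal V/(2\beta^4))$ has mean one. Thus $-2\mathcal M\le|\Delta|^2+2\beta^2s$ with probability at least $1-e^{-s}$.

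The quadratic form $|\hat z^*|^2$ has operator norm at most $\beta^2$ and trace at most $\beta^2d$. By (F1), for $s\le d$, with probability at least $1-3e^{-s}$,
$$|\hat z|^2/d\ge\mathrm{LQG}(\Gamma,\Lambda)-C\sqrt{s/d}. \tag{9}$$

**Step 3: the realized covariance.** Among the factors $\Phi$ allowed in (4), choose a $1/d$-net in Frobenius norm with at most $(Cd)^{n^2}$ points. Pair each point with a maximizing $\Lambda$, and apply (9) to all pairs by a union bound.

Work on $\mathcal G$, and assume also that the matrix with columns $\zeta_i$ has norm at most $3\sqrt d$. By (F2) this excludes probability at most $3e^{-d/2}$. The realized factor $\Phi'$ is then within $1/d$ of a net point $\Phi$, with associated $(\Gamma,\Lambda)$.

Replacing $\Phi'\zeta$ by $\Phi\zeta$ changes every state by at most $C/\sqrt d$. It therefore changes $|\hat z|^2/d$ by at most $C/d$. Moreover,
$$|\operatorname{tr}\Lambda(\Sigma(x)-\Gamma)|=|\operatorname{tr}\Lambda(\Phi'\Phi'^\top-\Phi\Phi^\top)|\le C\sqrt n/d .$$
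So for $s\le d/2$ and large $d$, with probability at least $1-Ce^{-s}$, the realized cost satisfies
$$c_h\ge\mathrm{LQG}(\Gamma,\Lambda)-\operatorname{tr}\Lambda\Gamma-C\sqrt{\frac{n^2\log d+s}{d}}\ \ge\ w-C\varepsilon_d-C\sqrt{s/d}.$$

Lemma A.1 gives $V(\{\mu\})\ge\min(w,\bar v)-C\varepsilon_d$. Since $V(\{\mu\})\le\bar v-1$, we have $w\le\bar v$ for large $d$. This proves the lower bound.

### B.2 Upper Bound

**Step 4: the policy.** Let $\Gamma$ attain (4), and write $\mathbb E_\Gamma$ for expectation with the corresponding exogenous noise. The function $\mathbb E_\Gamma[c_h+\operatorname{tr}\Lambda(\Sigma(x)-\Gamma)]$ is convex and coercive in the coefficients of a linear causal policy, and affine in $\Lambda$. So it has a saddle point. Its policy is (8) for the saddle multiplier, and
$$\mathbb E_\Gamma c_h+\kappa_2\operatorname{tr}D_+=w,\qquad D:=\mathbb E_\Gamma\Sigma(x)-\Gamma, \tag{10}$$
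where $D_+$ is the positive part of $D$.

Substitute $\zeta=\Phi^{-1}e$ to write this policy as $a=\sum_{i\ge-1}K_i'e_i$, with $e_{-1}=\eta$. It is a linear sampled policy. Since $\|\Phi^{-1}\|\le1$, we have $\|\Phi^{-1}-I\|_F^2\le\kappa_1$, and Cauchy–Schwarz gives $\sum_i\|K'_i\|^2\le C$. By (3),
$$x_j=\sum_{i<j}H_{ji}e_i,\qquad z=\sum_iZ_ie_i,\qquad\|H_{ji}\|,\|Z_i\|\le\beta_i,\qquad\sum_{i\ge-1}\beta_i^2\le C. \tag{11}$$
For $i\ge0$ one may take $\beta_i=C(\sqrt h+\|K_i'\|)$.

**Step 5: the penalty is exact.** For an $n\times n$ matrix $E\succeq0$, let $\mathcal T(E)$ and $\lambda(E)$ be the means of $\Sigma(x)$ and $c_h$ in (11) when $\eta=0$ and $\mathbb Ee_ie_j^\top=E_{ij}I_d$. Both extend to linear, order-preserving maps on symmetric matrices. By causality, $\mathcal T$ is nilpotent.

Let $\Sigma_0$ and $c_0$ be the means of $\Sigma(x)$ and $c_h$ when $(\eta,e)$ is standard Gaussian. Then
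$$\mathbb E_\Gamma\Sigma(x)=\Sigma_0+\mathcal T\Gamma,\qquad\mathbb E_\Gamma c_h=c_0+\lambda(\Gamma).$$
The self-consistent covariance is $\Gamma^*=\sum_{l\ge0}\mathcal T^l\Sigma_0$. It satisfies
$$\Gamma^*-\Gamma=\sum_l\mathcal T^lD\preceq\sum_l\mathcal T^lD_+ .$$

By (10), $\lambda(I)\le c_0\le\bar v$. With $\eta=0$ and white noise we thus have $\mathbb E|a|^2\le M_0d$, and (3) gives $(\mathcal TI)_{jj}\le C_3h$. The constant $C_3$ depends only on $T$ and $\rho$, and not on $\kappa_2$.

Every positive semidefinite matrix is at most its trace times the identity. Applying this to $E$ and to its leading blocks gives
$$\lambda(E)\le\bar v\operatorname{tr}E,\qquad(\mathcal TE)_{jj}\le C_3h\sum_{i<j}E_{ii}.$$
Iterating, $\operatorname{tr}\mathcal T^lE\le(C_3T)^l\operatorname{tr}E/l!$. With $\kappa_2=\bar v\,e^{C_3T}$, equation (10) yields
$$c_0+\lambda(\Gamma^*)\le w. \tag{12}$$

**Step 6: the true cost.** In the true sampled system, $e_i=\xi_i+\sqrt h\,\Theta x_i$. Let $x^{(0)},z^{(0)}$ be the response when $\Theta=0$. Then $x=\sum_lx^{(l)}$ and $z=\sum_lz^{(l)}$, where
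$$x^{(l)}_j=\sqrt h\sum_{0\le i<j}H_{ji}\Theta x_i^{(l-1)},\qquad z^{(l)}=\sqrt h\sum_{i\ge0}Z_i\Theta x_i^{(l-1)} .$$
The time indices in a term of degree $l$ are strictly ordered. So the products of the norms of its deterministic factors sum to at most
$$C\Big(\sqrt h\sum_i\beta_i\Big)^l\Big/\,l!\ \le\ C^{l+1}/l! . \tag{13}$$

Average $d^{-1}\langle z^{(l)},z^{(l')}\rangle$ over $(\eta,\xi)$. The result is a sum of normalized traces containing $l$ consecutive factors $\Theta$ and then $l'$ factors $\Theta^\top$, separated by deterministic matrices. In (F4), the only exceptional pairing is the nested one, which requires $l=l'$. Evaluate it from the inside, using $\mathbb E\,\Theta M\Theta^\top=g^2d^{-1}(\operatorname{tr}M)I$. For $l\ge1$ this gives $\lambda(\mathcal T^{l-1}\Sigma_0)$.

By (13), all other pairings together contribute at most
$$\frac1d\sum_{l,l'}\frac{C^{l+l'+2}(l+l')^{(l+l')/2}}{l!\,l'!}\le\frac Cd .$$
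Let $J_h(A)$ be the sampled cost. Its mean under the unconditioned Gaussian prior is therefore at most $c_0+\lambda(\Gamma^*)+C/d$. By (12) and (F2),
$$\int J_h\,d\mu\le w+C/d .$$

**Step 7: robustness.** For $A\in\mathcal B$ we have $\|\Theta\|\le2\rho$. By (13), the maps from $(\eta,\xi)$ to each $x_j$ and to $z$ have norm at most $C$. Consequently $\mathbb E\,x_jx_j^\top\preceq CI$, and
$$\mathbb E|z|^2\le2dc_0+Ch\sum_j\mathbb E|x_j|^2\le Cd .$$
So Lemma A.2 applies uniformly on $\mathcal B$.

For $A,A'\in\mathcal B$, the response $x',z'$ under $A'$ equals the response under $A$ to the inputs $\xi_j+\sqrt h(A'-A)x'_j$. Hence $\mathbb E|z'-z|^2\le C\|A'-A\|_F^2$, and
$$|J_h(A')-J_h(A)|\le Cd^{-1/2}\|A'-A\|_F .$$
By (F3), every $\nu\in\mathcal U_{\rm KL}(\mu,\delta)$ has $W_2(\nu,\mu)\le g\sqrt{2\delta/d}$. Therefore
$$\int J(\pi^{\rm lin},A)\,d\nu\le w+C\big(1/d+\sqrt h+\sqrt\delta/d\big).\qquad∎$$

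## Appendix C Proof of Theorem 4.2

Constants may now depend on the subsystem matrices. Write $A$ as a $p\times p$ array of $N\times N$ blocks. For a word $\alpha$ in the $p^2$ block labels, let $A^\alpha$ be the corresponding product, and define the *moments*
$$m_{\alpha\alpha'}(A)=N^{-1}\operatorname{tr}\big((A^\alpha)^\top A^{\alpha'}\big),\qquad|m_{\alpha\alpha'}|\le\rho^{|\alpha|+|\alpha'|}.$$

We also need sampled policies with added noise:
$$a=K(\eta,y)+D\gamma. \tag{14}$$
Here $\gamma_0,\dots,\gamma_{n-1}$ are standard Gaussian with $p'$ columns each. The arrays $K,D$ consist of small matrices, and $a_j$ uses only indices up to $j$.

**Lemma C.1.** *Let $\|K\|_2\le L$ in (5). The closed-loop map from $(\eta,\dot W)$ to $p^{-1/2}(Q^{1/2}X,R^{1/2}u,Q_T^{1/2}X_T)$ equals $\sum_\alpha F_\alpha\otimes A^\alpha$. The operators $F_\alpha$ are continuous in $K$, do not depend on $N$ or $A$, and satisfy $\|F_\alpha\|_F\le C_L^{|\alpha|+1}/|\alpha|!$. Consequently*
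$$J(K,A)=\sum_{\alpha,\alpha'}\langle F_\alpha,F_{\alpha'}\rangle\,m_{\alpha\alpha'}(A). \tag{15}$$
*The same holds, uniformly in $n$, for the map $(\eta,\xi,\gamma)\mapsto p^{-1/2}z$ under (14) when $\|(K,D)\|_F\le L$. In that case the maps to each $x_j$ also have norm at most $C_L$.*

*Proof.* Let $X^{(0)},u^{(0)}$ be the response when $A=0$. Then
$$X_t=X_t^{(0)}+\int_0^tH(t,s)AX_s\,ds,\qquad u_t=u_t^{(0)}+\int_0^tK_1(t,s)AX_s\,ds,$$
where $H(t,s)=I+G\int_s^tK_1(r,s)\,dr$. We have
$$\|H(t,s)\|\le\chi(s):=1+\rho\int_s^T\|K_1(r,s)\|\,dr,\qquad\int_0^T\chi\le T(1+\rho L).$$
The small-matrix kernels of $X_t^{(0)}$ and $u^{(0)}$ have Hilbert–Schmidt norm at most $C_L$. Iterate the first equation and expand $A$ in blocks. An $l$-fold ordered integral contributes at most $(\int\chi)^l/l!$. This gives the expansion, and the Itô isometry gives (15).

For (14), the same argument applies to $x_j=x_j^{(0)}+h\sum_{i<j}H_{ji}Ax_i$, where now $H_{ji}=I+G\sum_{i\le l<j}K_{li}$. Here $\chi_i=1+\rho\sum_l\|K_{li}\|$ satisfies $h\sum_i\chi_i\le T(1+\rho L)$. ∎

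### C.1 Lower Bound

Fix $A$, let $n=\lceil\sqrt N\rceil$, and take $N$ large. Run a randomized sampled policy with $|a|^2\le M_0d$ against the drift $OAO^\top$, with $O$ Haar. Multiply all vectors by $O^\top$ and keep their names. The cost is unchanged, (2) holds with drift $A$, and $(\eta,\xi)$ is standard Gaussian and independent of $O$.

**Step 1: actions lie in a causal span.** The matrix $O$ now enters only through queries. Each observed column is multiplied by $O$ and handed to the controller. Each action column that it returns is multiplied by $O^\top$.

Let $\mathcal E$ be the span of the columns of $\eta,y,a$ generated so far. By induction over the queries, given everything generated so far, $O$ is uniform among the orthogonal matrices with the revealed restriction to $\mathcal E$. Thus, for a new action column $b$, the component of $O^\top b$ in $\mathcal E$ is determined. Its component in $\mathcal E^\perp$ has known length and uniform direction.

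Generate that direction by projecting a fresh Gaussian vector onto $\mathcal E^\perp$, and call these vectors the columns of $\gamma_j$. It follows that each column of $a_j$ lies in the span of the columns of $\eta,y_{\le j},\gamma_{\le j}$. In other words, (14) holds pathwise with random causal coefficients.

Let $\Xi$ contain the columns of $\eta,\xi_0,\gamma_0,\xi_1,\gamma_1,\dots$ in this order. It is an $N\times m$ standard Gaussian matrix with $m=p+n(p+p')$, and each column is independent of everything generated before it.

**Step 2: concentration.** Put $\theta=\sqrt{(m+s)/N}$, and suppose $\theta\le\theta_0$ for a small constant $\theta_0$. With probability at least $1-8e^{-s}$, for all words $\alpha,\alpha'$ with $l=|\alpha|+|\alpha'|$,
$$\big\|N^{-1}\Xi^\top(A^\alpha)^\top A^{\alpha'}\Xi-m_{\alpha\alpha'}I\big\|\le C\rho^l(1+l)\theta . \tag{16}$$
To see this, apply (F1) to the bilinear form at pairs of points of a $1/4$-net of the unit sphere in $\mathbb R^m$. Use the level $s+Cm+l\log(2p^2)$, and sum the failure probabilities using $\sum_\alpha(2p^2)^{-|\alpha|}=2$.

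On this event $\|\Xi\|\le2\sqrt N$, and (6) gives $\max_j|x_j|\le C\sqrt N$.

**Step 3: the coefficients are bounded.** The matrix with columns $\eta,y_0,\gamma_0,y_1,\dots$ is $\Xi+\Delta$, where the nonzero columns of $\Delta$ are those of $\sqrt hAx_j$. On the event of Step 2, $\|\Delta\|_F^2\le C_4N$. Each column $\Delta_b$ is known before $\Xi_b$ is drawn.

Let $P_i=\sum_{b\le i}\Delta_b\Delta_b^\top$, replaced by zero if its trace exceeds $C_4N$. Given the past, $\exp(\Xi_i^\top P_i\Xi_i/(4C_4N))$ has mean at most $\sqrt2$. So, outside a further event of probability $e^{-s}$,
$$\sum_{b\le i}\langle\Xi_i,\Delta_b\rangle^2\le4C_4N(m+s).$$
Together with (16), this gives
$$N^{-1}\Xi^\top(\Xi+\Delta)=I+U+E,$$
where $U$ is strictly upper triangular, $\|U\|_F\le2\sqrt{C_4}$ and $\|E\|\le C\theta$.

Since $\det(I+U)=1$, the singular values of $I+U$ satisfy
$$\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|U\|_F^2 .$$
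Every summand is nonnegative, so $\sigma_{\min}^2\ge e^{-1-4C_4}$. This is Carleman's bound for triangular matrices. For small $\theta_0$, the inverse of $I+U+E$ thus has norm at most $C$.

The matrix of action columns is $\mathbf a=(\Xi+\Delta)(K,D)^\top$. Multiplying by $N^{-1}\Xi^\top$ gives
$$\|(K,D)\|_F\le CN^{-1}\|\Xi\|\,\|\mathbf a\|_F\le L,$$
for a constant $L$ independent of $n$, $N$, $A$ and the policy.

**Step 4: comparison.** Apply Lemma C.1 pathwise to the realized coefficients. It gives
$$c_h=N^{-1}\Big\|\sum_\alpha A^\alpha\,\Xi F_\alpha^\top\Big\|_F^2 .$$
The event (16) does not involve the coefficients. Hence
$$c_h\ge\sum_{\alpha,\alpha'}\langle F_\alpha,F_{\alpha'}\rangle m_{\alpha\alpha'}-C\theta .$$

The series is the expected cost of (14) with these coefficients frozen and fresh inputs. Setting $D=0$ can only reduce it, since $\gamma$ is then independent and centered. The implementation of the resulting policy has the form (5), with kernel norm at most $L$. Let $v_L(A)=\inf_{\|K\|_2\le L}J(K,A)\le\bar v$. By Lemma A.2, with probability at least $1-9e^{-s}$,
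$$c_h\ge v_L(A)-C\sqrt h-C\theta .$$
Lemma A.1 gives
$$\int J(\pi,OAO^\top)\,dO\ge v_L(A)-CN^{-1/4}. \tag{17}$$
Since $v_L\ge v$, this proves (a). Small $N$ is covered by enlarging $C$.

We record one consequence. Replacing each block of $A$ by its tensor product with $I_r$ preserves the moments, and so does rotation. Apply (17) to this larger system and to any polynomial kernel, and let $r\to\infty$. By (15) and density,
$$v(A)=v_L(A). \tag{18}$$

### C.2 Upper Bound

Fix $\epsilon>0$.

**Step 1: a finite list.** By Lemma C.1, finitely many moments, known to a fixed precision, determine $J(K,A)$ within $\epsilon$ for all $\|K\|_2\le L$. This holds even when comparing different values of $N$. The possible moment vectors form a bounded set, so finitely many matrices represent all of them to that precision.

For each representative, (18) provides an $\epsilon$-optimal polynomial kernel of norm at most $L$. We obtain $K^1,\dots,K^r$ such that
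$$\min_iJ(K^i,A)\le v(A)+3\epsilon\qquad\text{for all }N\text{ and }A\in\mathcal B. \tag{19}$$
Constants below may depend on this list, but not on the trial lengths chosen in Step 3.

**Step 2: extrapolation.** Let $c_i(t)$ be the realized cost of $K^i$ with $T$ replaced by $t$, and let $f_i(t)=\mathbb Ec_i(t)$. Adjoin $\eta$ and finitely many integrals $\int_0^ts^l\,dY_s$ to the state. The closed loop becomes a linear SDE with polynomial coefficients.

Its covariance solves a linear ODE. It is therefore entire, and its operator norm is bounded on the complex disc $|t|\le3T$, uniformly in $N$ and $A$. It follows that $f_i$ is entire with $|f_i|\le C$ on that disc. Since the state is Gaussian, it also follows that $\operatorname{Var}c_i(t)\le C/N$ for $t\in[0,T]$.

Take any $t_i\in(0,T]$ and $q$ distinct nodes $s_{i1},\dots,s_{iq}$ in $(0,t_i]$. Let $b_{i1},\dots,b_{iq}$ be the Lagrange weights for evaluation at $T$. Cauchy's estimate and the interpolation remainder give
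$$\Big|J(K^i,A)-\sum_lb_{il}f_i(s_{il})\Big|\le\frac{T^q}{q!}\sup_{[0,T]}|f_i^{(q)}|\le C2^{-q}.$$
Choose $q$ so that this is at most $\epsilon/r$, and put $B_i=\sum_l|b_{il}|$.

**Step 3: trials.** Let $\tau_i=t_1+\dots+t_{i-1}$. On $[\tau_i,\tau_{i+1})$ run $K^i$ with its clock reset, using the original $\eta$ and the increments of $Y$ after $\tau_i$. Let $\hat c_i(t)$ be the running cost observed on $[\tau_i,\tau_i+t]$, plus the terminal cost evaluated at its right end. Set
$$\hat J_i=\sum_lb_{il}\,\hat c_i(s_{il}).$$
From $\tau=\tau_{r+1}$ until $T$, run the kernel with the smallest $\hat J_i$, again with its clock reset.

Gronwall's inequality gives $\mathbb E|X_{\tau_i}-S\eta|^2\le CN\tau_i$ for $i\le r+1$. Compare trial $i$ with the same controller started at $S\eta$ and driven by the same Brownian increments. Linear stability and the variance bound give
$$\mathbb E|\hat c_i(t)-f_i(t)|\le C(\sqrt{\tau_i}+N^{-1/2}).$$

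The same comparison applies to each of the $r$ possible final phases. Also $|f_i(T-\tau)-f_i(T)|\le C\tau$, and the trials cost at most $C\tau$ in expectation. Summing the errors over all candidates, the resulting policy $\pi$ satisfies
$$J(\pi,A)\le\min_iJ(K^i,A)+2\sum_i\mathbb E|\hat J_i-J(K^i,A)|+Cr(\sqrt\tau+N^{-1/2}),$$
where
$$\mathbb E|\hat J_i-J(K^i,A)|\le\epsilon/r+CB_i(\sqrt{\tau_i}+N^{-1/2}).$$

Choose the lengths backwards. First take $t_r<T/2$ with $Cr\sqrt{2t_r}\le\epsilon$. Given $t_i$, fix its nodes and hence $B_i$. Then take $t_{i-1}\le t_i/2$ with $CB_i\sqrt{2t_{i-1}}\le\epsilon/r$.

Now $\tau_1=0$ and $\tau_i\le2t_{i-1}$ for $i\ge2$. By (19), $J(\pi,A)\le v(A)+8\epsilon+C_\epsilon N^{-1/2}$, uniformly in $A\in\mathcal B$. Letting $\epsilon$ decrease slowly with $N$ proves (b). ∎

## Appendix D Details of Section 4

### D.1 Proof of Corollary 4.3

For $\nu\in\mathcal U$, its symmetrization also lies in $\mathcal U$. Integrating Theorem 4.2(a) against $\nu$ gives the lower bound. Integrating (b) gives the upper bound.

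Symmetrization is a Markov kernel that fixes an invariant $\mu$, so it cannot increase a $\phi$-divergence from $\mu$. Applying one Haar rotation to both coordinates of a coupling shows the same for Wasserstein distances. The final formula is KL duality for the bounded function $v$. ∎

### D.2 Proof of Proposition 4.4

(a) Let $P_b$ solve $-P_b'=2bP_b-P_b^2+1$ with $P_b(T)=0$. The optimal cost of the scalar regulator with known drift $b$ is $\ell(b)=P_b(0)+\int_0^TP_b$. It is continuous and strictly increasing in $b$.

The feedback $u=-P_bX$ has the form (5). Itô's formula for $P_b|X|^2$ shows that it costs at most $\ell(b)$ when $\|A\|\le b$. Thus $v(A)\le\ell(\|A\|)$, and also $v(bI)=\ell(b)$. Since $\|\Theta\|\to2g$ in probability, $\int v\,d\mu\le\ell(2g)+o(1)$.

Let $\nu$ be the law of $\frac52gI+\epsilon\Theta$ conditioned on $\mathcal B$, with $0<\epsilon\le1/6$. By (15) and (18), $v$ is continuous in operator norm, uniformly in $d$. For small $\epsilon$ we therefore have $\liminf\int v\,d\nu>\ell(2g)$. Comparing Gaussian densities on $\mathcal B$ gives
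$$\log\frac{d\nu}{d\mu}\le\log2+d^2\Big(\log\frac1\epsilon+\frac{\rho^2}{2g^2}\Big).$$
By convexity, $(1-t)\mu+t\nu$ lies in $\mathcal U_{\rm KL}(\mu,\kappa d^2)$ for some $t>0$ independent of $d$. The prior $\mu$ is invariant, so Corollary 4.3 finishes the proof.

(b) Diagonalize $A$, and let its eigenvalues $b_1\ne b_2$ have frequencies $q_1,q_2>0$. Under $u=-kX$, let $\sigma_i^2(t)$ be the variance of mode $i$, and let $P_i(t)$ be the quadratic coefficient of its cost-to-go.

Fix $s$, and add $\epsilon\psi(t)X_s$ to the control at times $t>s$, with $\psi$ bounded. The policy still has the form (5). The derivative of its cost at $\epsilon=0$ is
$$2\int_s^T\psi(t)\,e^{-\int_s^tk}\sum_iq_i\big(P_i(t)-k(t)\big)e^{b_i(t-s)}\sigma_i^2(s)\,dt .$$
If the feedback were optimal, the inner sum would vanish for all $0\le s<t<T$.

For $t<T$ we have $P_1(t)\ne P_2(t)$, so the two factors $P_i(t)-k(t)$ are not both zero. The functions $e^{-b_is}\sigma_i^2(s)$ would then be proportional on $[0,t)$. Both equal $1$ at $s=0$, but their derivatives there are $b_i-2k(0)+1$, which differ. This is a contradiction. ∎
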